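\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{co}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{pr}{Property}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\Clo}{\underline{\mathcal{C}}}
\newcommand{\Chi}{\overline{\mathcal{C}}}
\newcommand{\Cid}{\mathcal{C}_{\mathrm{ID}}}
\newcommand{\Cida}{\mathcal{C}_{\mathrm{ID,a}}}

\begin{document}

\title{A Short Proof of the Outer Bound for Identification
via Finite-Alphabet Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
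\maketitle

\begin{abstract}
We study identification (ID) via a two-sender multiple access channel
(MAC) with finite alphabets and arbitrary memory. Oohama proved that, at
rates outside a certain information-spectrum region, the sum of the two
error probabilities is asymptotically at least one, under both the
maximum and the average error criterion. His proof rests on a
resolvability theorem for the MAC. We give a short proof that needs no
multi-user resolvability. We sharpen the counting argument of Han and
Verd\'u so that it bounds almost every message by its own approximation
error, and apply it to the rows and columns of the message array. One
argument covers both criteria and also yields Oohama's finite length
bounds. A variant shows that if both error probabilities must vanish,
then no rate pair outside the transmission capacity region is
achievable, whether or not the MAC has the strong converse property.
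\end{abstract}

\section{Introduction}

Identification via channels goes back to the 1989 paper of Ahlswede and
Dueck \cite{ad}. They found that a receiver who only has to test whether
one particular message was sent can cope with doubly exponentially many
messages. Han and Verd\'u \cite{hv} supplied what is now the usual route
to the converse: approximate the output distribution of each message by
a member of a short list (channel resolvability), and count the list.
Hayashi \cite{hy} and Oohama \cite{ohIdch} gave finite length versions
of this method.

Our subject is identification (ID) via general multiple access channels
(MACs) with two senders and finite alphabets. For the memoryless case see
also \cite{ah}. Steinberg \cite{stb} showed that the ID capacity region
contains the transmission capacity region. He also stated the reverse
inclusion, but Hayashi \cite{hy} found a gap in the single-user lemma
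behind it. Oohama \cite{oh} then proved an outer bound in strong
converse form, and noted that the gap remained. For one sender,
Watanabe \cite{wa} has since obtained Steinberg's capacity formula by a
minimax argument.

The proof in \cite{oh} approximates each output distribution in three
ways at once, by replacing the first input, the second input, or both by
random codebooks. The third approximation calls for a variance
computation over a product of two codebooks. The counting then splits
into three cases and is done separately for each error criterion.
Finally, the resulting bound has to be analyzed as the block length
grows.

In this paper we prove the same theorems from two single-user facts. The
first is the soft covering bound of \cite{hy}, \cite{ohIdch}, whose short
proof we include. The second is the counting argument of \cite{hv} with
one change: among the messages that share an approximation, we discard
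the one that is approximated best. Each remaining message is then
controlled by \emph{its own} approximation error, rather than by the
worst error in the code. We can therefore treat the two senders
separately, each time regarding the other as part of the channel, and
combine the conclusions by a union bound. No joint approximation is
needed. Reducing the MAC to single-user channels was already
Steinberg's plan \cite{stb}, and Boche and Diadamo \cite{bd} follow it
for classical-quantum MACs. Our point is that the sharpened count lets
ordinary soft covering carry out this plan.

The count has a further use, which is not needed for the outer bound. In
the appendix we combine it with a different list to prove Steinberg's
converse for vanishing error probabilities. We know of no earlier
complete proof of this statement for general MACs.

\section{Identification via Multiple Access Channels}

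We use the setting of \cite{oh}. The alphabets $\cX,\cY,\cZ$ are finite,
and a MAC $\bW$ is an arbitrary sequence of channels $W^n$ from
$\cX^n\times\cY^n$ to $\cZ^n$. Logarithms are natural, $\|\cdot\|$ is
the $\ell^1$ norm, and rate pairs $(R_1,R_2)$ are nonnegative.

An ID code of length $n$ consists of distributions $P_{X^n|i}$ on
$\cX^n$, distributions $P_{Y^n|j}$ on $\cY^n$, and sets
$D_{ij}\subseteq\cZ^n$, for $1\le i\le N_1$ and $1\le j\le N_2$. Let
$Q_{ij}$ be the output distribution of $W^n$ when the inputs are drawn
independently from $P_{X^n|i}$ and $P_{Y^n|j}$. The error probabilities
of the pair $(i,j)$ are
\[
\mu_{n,ij}=Q_{ij}(D_{ij}^c),\qquad
\lambda_{n,ij}=\max_{(k,l)\ne(i,j)}Q_{kl}(D_{ij}),
\]
and $\mu_n,\lambda_n$ denote their maxima over $(i,j)$. The rates of the
code are $r_{t,n}=\frac1n\log\log N_t$, $t=1,2$. (A sender with one
message has rate zero, and an empty maximum is zero.) The region
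$\Cid(\mu,\lambda|\bW)$ consists of the pairs $(R_1,R_2)$ for which some
sequence of codes has $\limsup\mu_n\le\mu$,
$\limsup\lambda_n\le\lambda$ and
\begin{equation}\label{eq:rate}
\liminf_{n\to\infty}r_{t,n}\ge R_t,\qquad t=1,2.
\end{equation}

\begin{df}
The information density of finite-valued random variables $A,B$ is the
random variable
\[
\imath(A;B)=\log\frac{P_{B|A}(B|A)}{P_B(B)}.
\]
For independent inputs $X^n,Y^n$ of $W^n$ with output $Z^n$, put
\[
\imath(X^n;Z^n|Y^n)=\log\frac{W^n(Z^n|X^n,Y^n)}{P_{Z^n|Y^n}(Z^n|Y^n)}.
\]
By independence this equals $\imath(X^n;Y^nZ^n)$. Symmetrically,
$\imath(Y^n;Z^n|X^n)=\imath(Y^n;X^nZ^n)$.
\end{df}

\begin{df}
Let $(\bX,\bY)=\{(X^n,Y^n)\}_{n\ge1}$ be a sequence of independent input
pairs. With $\imath_n=\imath(X^n;Z^n)$, put
\begin{align*}
\overline{I}(\bX;\bZ)&=\inf\{\alpha:\Pr\{\imath_n\ge n\alpha\}\to0\},\\
\underline{I}(\bX;\bZ)&=\sup\{\alpha:\Pr\{\imath_n\le n\alpha\}\to0\},
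\end{align*}
and likewise for the other densities. Let $\Clo(\bW)$ be the union, over
all $(\bX,\bY)$, of the regions
\begin{gather*}
R_1\le\underline{I}(\bX;\bZ|\bY),\quad
R_2\le\underline{I}(\bY;\bZ|\bX),\\
R_1+R_2\le\underline{I}(\bX\bY;\bZ).
\end{gather*}
Define $\Chi(\bW)$ in the same way with $\overline{I}$ in place of
$\underline{I}$. Let $\Chi'(\bW)$ be the union of $\Chi(\bW)$ and, over
all $(\bX,\bY)$, the rectangles
\begin{gather}
\{R_1\le\overline{I}(\bX;\bZ),\ R_2\le\overline{I}(\bY;\bZ|\bX)\},
\label{eq:rect}\\
\{R_1\le\overline{I}(\bX;\bZ|\bY),\ R_2\le\overline{I}(\bY;\bZ)\}.
\nonumber
\end{gather}
\end{df}

All the quantities $\underline{I}$ and $\overline{I}$ are nonnegative.
Indeed, $\E[\e^{-\imath(A;B)}]\le1$, so Markov's inequality gives
$\Pr\{\imath(A;B)\le-n\varepsilon\}\le\e^{-n\varepsilon}$.

By a theorem of Han \cite{han}, $\Clo(\bW)$ is the transmission capacity
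region. As in \cite{oh}, we quote the direct part of the ID coding
theorem.

\smallskip
\emph{Theorem A (Steinberg \cite{stb}):} Every MAC $\bW$ satisfies
$\Clo(\bW)\subseteq\Cid(0,0|\bW)$.
\smallskip

The gap mentioned above does not concern Theorem A. It is the only
result we use without proof, and none of our converse statements depends
on it.

\section{Main Results}

\subsection{Definitions of Functions and Their Properties}

\begin{df}
For an integer $M\ge1$, put
\[
\Delta_M(A;B)=\min_{a_1,\dots,a_M}
\Bigl\|P_B-\frac1M\sum_{m=1}^MP_{B|A}(\cdot|a_m)\Bigr\|,
\]
where each $a_m$ ranges over the support of $A$.
\end{df}

\begin{pr}\label{pr:delta}
Let $A,B,C$ be finite-valued random variables and $G$ an event, all on
one probability space.
\begin{itemize}
\item[a)] $\Delta_M(A;B)\le\Delta_M(A;BC)$.
\item[b)] $\Delta_M(A;B)\le
2\Pr(G^c)+\sqrt{\E[\e^{\imath(A;B)}\bm{1}_G]/M}$.
\end{itemize}
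In particular, for every $K>0$,
\begin{equation}\label{eq:soft}
\Delta_M(A;B)\le2\Pr\{\imath(A;B)>\log K\}+\sqrt{K/M}.
\end{equation}
\end{pr}

For $G=\{\imath(A;B)\le\log K\}$, part b) is \cite[Theorem 2]{hy}; see
also \cite{ohIdch}.

The next function is Oohama's. It appears only in Corollaries
\ref{co:max} and \ref{co:av}, which are not used in proving the theorems.

\begin{df}
Fix $(R_1,R_2)$, $\gamma\ge0$ and independent inputs $X^n,Y^n$. Put
\begin{align*}
U_1&=\e^{\imath(X^n;Z^n|Y^n)-nR_1}, &
F_1&=\e^{\imath(X^n;Z^n)-nR_1},\\
U_2&=\e^{\imath(Y^n;Z^n|X^n)-nR_2}, &
F_2&=\e^{\imath(Y^n;Z^n)-nR_2},
\end{align*}
$F_3=\e^{\imath(X^nY^n;Z^n)-n(R_1+R_2)}$ and $U_3=F_1+F_2+F_3$. Let
$T_t=\{U_t\le\e^{-n\gamma}\}$ for $t=1,2$, and
\begin{gather*}
T_3=\{F_1\le\e^{-n\gamma},\ F_2\le\e^{-n\gamma},\
F_3\le\e^{-2n\gamma}\},\\
\omega_t=4\Pr(T_t^c)+3\sqrt{\E[U_t\bm{1}_{T_t}]},\quad t=1,2,3.
\end{gather*}
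Then $\Omega_{n,\gamma}(R_1,R_2|W^n)$ is the supremum of
$\min_t\omega_t$ over all $(P_{X^n},P_{Y^n})$.
\end{df}

\subsection{Statement of Results}

Write $s_{ij}=1-\mu_{n,ij}-\lambda_{n,ij}$. Our basic estimate concerns
individual message pairs.

\begin{pro}\label{pro:main}
Take any ID code of length $n$ and any integers $M_1,M_2\ge1$. For each
pair $(i,j)$, let $(X^n,Y^n,Z^n)$ be the inputs and output when that
pair is sent. Then the inequalities
\begin{align}
s_{ij}&\le\Delta_{M_1}(X^n;Z^n),\label{eq:one}\\
s_{ij}&\le\Delta_{M_2}(Y^n;Z^n)\label{eq:two}
\end{align}
fail for at most a fraction $\nu_1=|\cX|^{nM_1}/N_1$ and a fraction
$\nu_2=|\cY|^{nM_2}/N_2$ of the pairs, respectively.
\end{pro}

This contains \cite[Proposition 1]{oh}, whose rate conditions we write
in terms of $N_1$ and $N_2$.

\begin{co}\label{co:max}
If an ID code has $N_1\ge(3|\cX|)^{2n\e^{nR_1}}$ and
$N_2\ge(3|\cY|)^{2n\e^{nR_2}}$, then for all $\gamma\ge0$,
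\[
1-\mu_n-\lambda_n\le\Omega_{n,\gamma}(R_1,R_2|W^n).
\]
\end{co}

It also gives the outer bound directly.

\begin{Th}[{Oohama \cite[Theorem 1]{oh}}]\label{th:max}
Let $\bW$ be a MAC with finite alphabets and let
$(R_1,R_2)\notin\Chi'(\bW)$. Every sequence of ID codes satisfying
\eqref{eq:rate} has
\[
\liminf_{n\to\infty}(\mu_n+\lambda_n)\ge1.
\]
Thus $\mu_n+\lambda_n\to1$ if $\mu_n+\lambda_n<1$ for all $n$. For
$\mu,\lambda\ge0$ with $\mu+\lambda<1$,
\[
\Clo(\bW)\subseteq\Cid(\mu,\lambda|\bW)\subseteq\Chi'(\bW).
\]
If $\Clo(\bW)=\Chi(\bW)=\Chi'(\bW)$, then $\Cid(\mu,\lambda|\bW)$ equals
this common region and the strong converse holds outside it.
\end{Th}

\subsection{Results for the Average Error Criterion}

Let $\bar\mu_n$ and $\bar\lambda_n$ be the averages of $\mu_{n,ij}$ and
$\lambda_{n,ij}$ over the $N_1N_2$ pairs. Using them in place of $\mu_n$
and $\lambda_n$ defines a region $\Cida(\mu,\lambda|\bW)$, which contains
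$\Cid(\mu,\lambda|\bW)$. Proposition \ref{pro:main} applies without
change, and gives \cite[Proposition 2]{oh} in the following
form.\footnote{The remainder derived in \cite{oh} is the sum of our two
remainder terms and their product. A plus sign is missing from its
printed definition there.}

\begin{co}\label{co:av}
Let $\tau>0$. If an ID code has $N_1\ge|\cX|^{2n\e^{n(R_1+\tau)}}$ and
$N_2\ge|\cY|^{2n\e^{n(R_2+\tau)}}$, then for all $\gamma\ge0$,
\begin{multline*}
1-\bar\mu_n-\bar\lambda_n\le\Omega_{n,\gamma}(R_1,R_2|W^n)\\
+|\cX|^{-2n(\e^{n\tau}-1)\e^{nR_1}}+|\cY|^{-2n(\e^{n\tau}-1)\e^{nR_2}}.
\end{multline*}
\end{co}

\begin{Th}[{Oohama \cite[Theorem 2]{oh}}]\label{th:av}
Theorem \ref{th:max} remains true with $\bar\mu_n$, $\bar\lambda_n$ and
$\Cida$ in place of $\mu_n$, $\lambda_n$ and $\Cid$.
\end{Th}

For vanishing error probabilities the inner bound is exact. The proof is
in the appendix.

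\begin{Th}\label{th:zero}
For every MAC $\bW$ with finite alphabets,
\[
\Cid(0,0|\bW)=\Cida(0,0|\bW)=\Clo(\bW).
\]
\end{Th}

\section{Proof of Results}

We begin with the two single-user facts. From them we derive Proposition
\ref{pro:main} and Theorems \ref{th:max} and \ref{th:av}, and then the
corollaries.

\subsection{Single-User Resolvability and Counting}

\begin{IEEEproof}[Proof of Property \ref{pr:delta}]
Part a) holds because summing out $C$ cannot increase an $\ell^1$
distance.

For b), write $Q=P_B$ and $V=P_{B|A}$, and put
\[
Q_G(b)=\Pr\{B=b,G\},\quad V_G(b|a)=\Pr\{B=b,G|A=a\}.
\]
Let $A_1,\dots,A_M$ be independent copies of $A$. Let $\hat Q$ and
$\hat Q_G$ be the averages over $m$ of $V(\cdot|A_m)$ and
$V_G(\cdot|A_m)$. Then $\hat Q_G(b)$ has mean $Q_G(b)$ and, since
$V_G\le V$, variance at most $\E[V(b|A)V_G(b|A)]/M$. By the
Cauchy--Schwarz inequality, with sums over the support of $Q$,
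\begin{align}
\E\|Q_G-\hat Q_G\|&\le\sum_b\sqrt{\Var\,\hat Q_G(b)}
\le\Bigl(\sum_b\frac{\Var\,\hat Q_G(b)}{Q(b)}\Bigr)^{1/2}\nonumber\\
&\le\sqrt{\E[\e^{\imath(A;B)}\bm{1}_G]/M}.\label{eq:var}
\end{align}
Moreover $\|Q-Q_G\|=\E\|\hat Q-\hat Q_G\|=\Pr(G^c)$. Since
$\Delta_M(A;B)\le\E\|Q-\hat Q\|$, the triangle inequality gives b).
Taking $G=\{\imath(A;B)\le\log K\}$ gives \eqref{eq:soft}.
\end{IEEEproof}

\begin{lm}\label{lm:count}
Let $Q_1,\dots,Q_N$ be distributions on a finite set, let
$D_1,\dots,D_N$ be subsets of it, and let $\cL$ be a nonempty finite
list of measures on it. For all but at most $|\cL|$ indices $i$, there
is $k\ne i$ with
\[
Q_i(D_i)-Q_k(D_i)\le\min_{q\in\cL}\|Q_i-q\|.
\]
\end{lm}

\begin{IEEEproof}
Assign each $i$ to a member of $\cL$ nearest to $Q_i$. Among the indices
assigned to $q$, if there are any, discard one index $k$ that minimizes
$\|(q-Q_k)^+\|$, where $^+$ denotes the positive part. Every other $i$
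assigned to $q$ satisfies
\begin{align*}
Q_i(D_i)-Q_k(D_i)&\le\|(Q_i-q)^+\|+\|(q-Q_k)^+\|\\
&\le\|(Q_i-q)^+\|+\|(q-Q_i)^+\|,
\end{align*}
and the last sum is $\|Q_i-q\|$.
\end{IEEEproof}

\subsection{Proofs of the Proposition, Theorems and Corollaries}

\begin{IEEEproof}[Proof of Proposition \ref{pro:main}]
Fix $j$. Whatever $i$ is, the channel from $X^n$ to $Z^n$ is
\[
V_j(z|x)=\sum_{y\in\cY^n}P_{Y^n|j}(y)W^n(z|x,y).
\]
Let $\cL$ be the list of all averages
$\frac1{M_1}\sum_{m=1}^{M_1}V_j(\cdot|x_m)$ with $x_m\in\cX^n$. By Lemma
\ref{lm:count}, for all but at most $|\cX|^{nM_1}$ indices $i$ there is
$k\ne i$ with
\[
s_{ij}\le Q_{ij}(D_{ij})-Q_{kj}(D_{ij})\le\Delta_{M_1}(X^n;Z^n).
\]
This holds for each $j$, which proves the claim about \eqref{eq:one}.
Exchanging the senders proves the claim about \eqref{eq:two}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems \ref{th:max} and \ref{th:av}]
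Suppose that a sequence of codes satisfies \eqref{eq:rate} and that, for
some $c>0$, we have $1-\bar\mu_n-\bar\lambda_n\ge4c$ for all $n$ in an
infinite set $J$. We show that $(R_1,R_2)\in\Chi'(\bW)$.

Assume first that $R_1,R_2>0$, and take
$M_t=\lceil n^{-2}\log N_t\rceil$. Since $\log N_1$ grows at least
exponentially,
\[
\log\nu_1\le n\log|\cX|-\Bigl(1-\frac{\log|\cX|}{n}\Bigr)\log N_1
\to-\infty,
\]
and likewise $\nu_2\to0$. For $n\in J$ the numbers $s_{ij}\le1$ have
average at least $4c$, so at least a fraction $c$ of them are at least
$3c$. By Proposition \ref{pro:main}, for each large $n\in J$ some pair
with $s_{ij}\ge3c$ satisfies both \eqref{eq:one} and \eqref{eq:two}. Let
$X^n,Y^n$ be the inputs of this pair, and choose any independent inputs
for the other $n$.

Apply \eqref{eq:soft} with $K=c^2M_t$, for the second sender after using
$\Delta_{M_2}(Y^n;Z^n)\le\Delta_{M_2}(Y^n;X^nZ^n)$. For all large
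$n\in J$ we get
\begin{align*}
\Pr\{\imath(X^n;Z^n)>\log(c^2M_1)\}&\ge c,\\
\Pr\{\imath(Y^n;Z^n|X^n)>\log(c^2M_2)\}&\ge c.
\end{align*}
By \eqref{eq:rate}, $\liminf\frac1n\log(c^2M_t)\ge R_t$. Hence
\begin{equation}\label{eq:goal}
R_1\le\overline{I}(\bX;\bZ),\qquad R_2\le\overline{I}(\bY;\bZ|\bX).
\end{equation}
If $R_t=0$ for one or both senders, the corresponding inequality in
\eqref{eq:goal} is automatic, and we omit that sender's condition when
choosing the pair. In all cases $(R_1,R_2)$ lies in the rectangle
\eqref{eq:rect}, and so in $\Chi'(\bW)$.

Thus $\liminf(\bar\mu_n+\bar\lambda_n)\ge1$ at rates outside
$\Chi'(\bW)$. The same holds for
$\mu_n+\lambda_n\ge\bar\mu_n+\bar\lambda_n$. This gives the outer bounds
for $\mu+\lambda<1$. The inner bounds are Theorem A, and the case of
equality follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollaries \ref{co:max} and \ref{co:av}]
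Take $M_t=\lceil\e^{nR_t}\rceil\le2\e^{nR_t}$. Property \ref{pr:delta}
with $G=T_1,T_2,T_3$ in turn gives
\begin{align*}
\Delta_{M_1}(X^n;Z^n)&\le\Delta_{M_1}(X^n;Y^nZ^n)\le\omega_1,\\
\Delta_{M_2}(Y^n;Z^n)&\le\Delta_{M_2}(Y^n;X^nZ^n)\le\omega_2,\\
\Delta_{M_1}(X^n;Z^n)&\le\omega_3,
\end{align*}
where the last line uses $F_1\le U_3$. By Proposition \ref{pro:main},
$s_{ij}\le\Omega_{n,\gamma}(R_1,R_2|W^n)$ for all but a fraction
$\nu_1+\nu_2$ of the pairs. In Corollary \ref{co:max} we have
$\nu_1,\nu_2\le1/9$. So some pair obeys this bound, and
$1-\mu_n-\lambda_n\le s_{ij}$. In Corollary \ref{co:av}, $\nu_1$ and
$\nu_2$ are at most the two remainder terms, and we average over
$(i,j)$, using $s_{ij}\le1$ for the exceptional pairs.
\end{IEEEproof}

\appendix[Proof of Theorem \ref{th:zero}]

We need to remove the factor $2$ from \eqref{eq:soft}. Lemma
\ref{lm:count} does not require the members of $\cL$ to have mass one,
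so we may replace the sample mean by the minimum of several sample
means. Taking a minimum to amplify Markov's inequality is a known
device, used for instance in the count-min sketch \cite{cm}.

\begin{lm}\label{lm:min}
In the notation of the proof of Property \ref{pr:delta}, let
$\hat Q^{(1)},\dots,\hat Q^{(L)}$ be independent copies of $\hat Q$,
where $L\ge2$, and put $q(b)=\min_l\hat Q^{(l)}(b)$. For every $K>0$,
\[
\E\|Q-q\|\le\Pr\{\imath(A;B)>\log K\}+L\sqrt{\frac KM}+\frac1{L-1}.
\]
\end{lm}

\begin{IEEEproof}
By Markov's inequality and independence,
$\Pr\{q(b)>uQ(b)\}\le u^{-L}$. Integrating over $u\ge1$ gives
$\E(q(b)-Q(b))^+\le Q(b)/(L-1)$. In the other direction, with
$G=\{\imath(A;B)\le\log K\}$, we have pointwise
\[
(Q-q)^+\le(Q-Q_G)+\sum_{l=1}^L|Q_G-\hat Q_G^{(l)}|,
\]
because $\hat Q^{(l)}\ge\hat Q_G^{(l)}$. Sum both bounds over $b$ and
use \eqref{eq:var}.
\end{IEEEproof}

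\begin{IEEEproof}[Proof of Theorem \ref{th:zero}]
By Theorem A it is enough to show $\Cida(0,0|\bW)\subseteq\Clo(\bW)$.
Take codes satisfying \eqref{eq:rate} with
$\bar\mu_n+\bar\lambda_n\to0$, and assume first that $R_1,R_2>0$. For
large $n$ put
\[
L=n,\qquad M_t=\lceil n^{-3}\log N_t\rceil,\qquad K_t=M_t/n^4.
\]
In the proof of Proposition \ref{pro:main}, let $\cL$ now consist of all
pointwise minima of $L$ averages. The lists for the two senders have at
most $|\cX|^{n^2M_1}=o(N_1)$ and $|\cY|^{n^2M_2}=o(N_2)$ members. By
Lemmas \ref{lm:count} and \ref{lm:min}, all but a vanishing fraction of
the pairs satisfy both
\begin{align*}
\Pr\{\imath(X^n;Z^n)\le\log K_1\}&\le\mu_{n,ij}+\lambda_{n,ij}+3/n,\\
\Pr\{\imath(Y^n;Z^n)\le\log K_2\}&\le\mu_{n,ij}+\lambda_{n,ij}+3/n.
\end{align*}
For every large $n$ these are at least half of all pairs, so one of them
has $\mu_{n,ij}+\lambda_{n,ij}\le2(\bar\mu_n+\bar\lambda_n)$. Let
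$X^n,Y^n$ be its inputs. Since $\liminf\frac1n\log K_t\ge R_t$,
\begin{equation}\label{eq:low}
R_1\le\underline{I}(\bX;\bZ),\qquad R_2\le\underline{I}(\bY;\bZ).
\end{equation}
As before, a sender with $R_t=0$ is omitted from the selection, and
\eqref{eq:low} still holds.

It remains to pass from this rectangle, of the kind found in Verd\'u's
capacity formula \cite{ve}, to $\Clo(\bW)$. Put
\[
\xi_n=\imath(X^nY^n;Z^n)-\imath(X^n;Z^n)-\imath(Y^n;Z^n).
\]
Then
\[
\E[\e^{-\xi_n}]\le\sum_{x,y,z}
\frac{P_{X^nZ^n}(x,z)P_{Y^nZ^n}(y,z)}{P_{Z^n}(z)}=1,
\]
where $z$ ranges over the support of $Z^n$. Hence
$\Pr\{\xi_n\le-n\varepsilon\}\to0$ for every $\varepsilon>0$. Now
\begin{align*}
\imath(X^n;Z^n|Y^n)&=\imath(X^n;Z^n)+\xi_n,\\
\imath(Y^n;Z^n|X^n)&=\imath(Y^n;Z^n)+\xi_n,\\
\imath(X^nY^n;Z^n)&=\imath(X^n;Z^n)+\imath(Y^n;Z^n)+\xi_n.
\end{align*}
So \eqref{eq:low} and the union bound give the three inequalities that
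define $\Clo(\bW)$.
\end{IEEEproof}

\end{document}
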